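\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{A Short Completeness Proof for\\ Fuzzy Linguistic Logic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the completeness theorem of Le, Liu and Tran for fuzzy linguistic logic programs, which are function-free programs with hedges over a finite chain of truth values. The theorem says that every correct answer to a query is an instance of a computed answer with at least the same truth value. Like the original proof, ours needs one unused constant for each variable of the instantiated query; without such constants the statement can fail. We fix in advance one grounding of all variables, so chosen that no unifier we use disturbs it. A model can then be read directly from the computations, and no fixpoint operator, proof trees, Mgu lemma or Lifting lemma are required. The paper contains:
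$(i)$ a proof of soundness;
$(ii)$ the construction of the model, and the proof of completeness from it; and
$(iii)$ applications to the least Herbrand model and, with a slightly weaker conclusion on substitutions, to programs with function symbols.
\end{abstract}

\section{Introduction}

Statements made in a natural language are often true only to a degree, and the degree is itself given in words. Fuzzy linguistic logic programming, due to \citet{LLT09}, is a formalism for reasoning with such statements. It combines the fuzzy logic programming of \citet{Vo01} with the hedge algebras of \citet{NW90}. Rules and facts carry values such as \emph{VeryTrue}, and hedges such as \emph{Very} may also modify the formulae in a rule body. The central result of the theory is that its procedural semantics is complete for arbitrary atomic queries, ground or not.

The proof in \citet[Sections 4.5 and 4.6]{LLT09} follows the classical plan of \citet{Ll87}. An immediate consequences operator is shown to be monotone and continuous and to characterise models. Its iterates are turned into computations for ground queries. These are then carried over to non-ground queries by a lemma on new constants, an Mgu lemma and a Lifting lemma. Related completeness theorems for other many-valued languages are given by \citet{VP96} and \citet{MOV01}, and the linguistic theory is developed further in \citet{LT14}.

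The shortest route known to us is the one found for classical programs by \citet{St90}; see \citet{Apt97} for a textbook account and \citet{GHMLR26} for a related recent formulation. It has two stages. First, the atoms that possess an \emph{implication tree} are shown to form a model. Second, an induction on the number of nodes converts trees into a derivation. Each step of that induction extends the current substitution to the variables of a renamed clause, factors it through a most general unifier (mgu), and passes a new substitution to the next step.

In this work, the trees and the second stage are both eliminated. We use a single valuation $\tau$, which never changes, and define a model directly in terms of the computations that respect $\tau$. Checking that it is a model takes one resolution step followed by one pass through the body of the clause, and completeness is the value of this model at the query. The whole argument is in Sections~\ref{sec:model} and~\ref{sec:compl}. Apart from the definitions, it relies on no earlier result. St\"ark's argument also gives independence of the selection rule, which is not part of the theorem of \citet{LLT09} and is not treated here.

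Several ingredients are borrowed. Building a model from what is derivable is the idea of St\"ark's first stage, and is standard in fuzzy logic \citep{Ha98}. A grounding substitution that is chosen in advance and absorbs most general unifiers is familiar from free-variable tableaux \citep{Fi96}. Replacing variables by new constants is taken from \citet{Ll87}. Our Definition~\ref{def:attain}, which quantifies over all contexts, is in the spirit of the computability predicates of \citet{Ta67}. The contribution is the combination, which leaves nothing to be lifted.

The rest of the paper is arranged as follows. Section~2 explains the idea and discusses the statement of the theorem; Section~3 recalls the truth domains; Section~4 defines programs and their semantics, and proves soundness and completeness; Section~5 gives two applications; Section~6 concludes.

\section{Motivation}\label{sec:mot}

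Suppose that a rule has the body $\wedge(q(Y,Z),s(Z))$, and that we know how to compute good answers for a ground instance of this body. In an actual computation the two atoms share the variable $Z$, so solving the first may bind $Z$ and spoil the second. Lifting arguments control this effect by maintaining a substitution that leads from the current state to the intended instance.

Suppose instead that every variable $Z$ has an intended value $Z\tau$ from the start, and that each constant is the intended value of infinitely many variables. A clause has to be renamed before use anyway, so we can choose new variables whose intended values describe the instance we want. Unification then identifies only terms with equal intended values. Whatever is done to $q(Y,Z)$, the intended instance of $s(Z)$ stays the same, and the two atoms can be treated separately.

The theorem to be proved asserts that for each correct answer $(x;\theta)$ there are a computed answer $(r;\sigma)$ and a substitution $\gamma$ with $r\geq x$ and $\theta=\sigma\gamma$. Two points in this statement need care.

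\begin{example}\label{ex:const}
Let $P$ consist of the fact $(p(a).1)$, and let $a$ be the only constant of the language. Then $(1;id)$ is a correct answer for $?p(Y)$. The only computed answers are $(1;\{Y/a\})$ and $(0;id)$, and neither has the required property.
\end{example}

This phenomenon is well known for classical programs; see \citet{Dr16}. \citet{LLT09} first take the language to consist of the symbols of $P$, and on that literal reading Example~\ref{ex:const} refutes their statement. Their proof, however, evaluates models at new constants, one for each variable of the instantiated query. We prove the theorem in the sense in which that proof uses it, and make the presence of these constants an explicit hypothesis.

\begin{example}\label{ex:mgu}
Let $P$ consist of the fact $(p(Z).1)$, and consider the correct answer $(1;\{Y/a\})$ for $?p(Y)$. The mgu $\{Y/Z\}$ yields $\sigma=\{Y/Z\}$. No $\gamma$ satisfies $\sigma\gamma=\{Y/a\}$, because $Z\gamma$ would have to be both $a$ and $Z$. The mgu $\{Z/Y\}$ yields $\sigma=id$, which does work.
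\end{example}

Difficulties of this kind were analysed by \citet{Sh94}, and they are usually avoided by asking only for $A\theta=A\sigma\gamma$, where $A$ is the query. We keep the full equation $\theta=\sigma\gamma$ by choosing the direction of each binding.

\section{Linguistic truth domains}\label{sec:truth}

The truth values of a program come from a linear hedge algebra whose terms have bounded length. The construction is described in \citet[Section 3]{LLT09}. For our purposes it is enough that it supplies a finite chain
\[
\overline{X}=\{0=v_0<v_1<\dots<v_n=1\}
\]
and, for each hedge $h$, a non-decreasing function $h^-:\overline{X}\to\overline{X}$, the \emph{inverse mapping} of $h$. All results below hold for any such chain and functions.

The G\"odel and \L ukasiewicz t-norms and implicators are
\begin{align*}
\mathcal{C}_G(v_i,v_j)&=v_{\min(i,j)}, &
\leftarrow_G^\bullet(v_j,v_i)&=\begin{cases}1&\text{if } i\leq j,\\ v_j&\text{otherwise,}\end{cases}\\
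\mathcal{C}_L(v_i,v_j)&=v_{\max(0,\,i+j-n)}, &
\leftarrow_L^\bullet(v_j,v_i)&=v_{\min(n,\,n+j-i)}.
\end{align*}
Both t-norms are non-decreasing in each argument. For $k\in\{G,L\}$ and $a,b,r\in\overline{X}$, the definitions give
\begin{equation}\label{eq:res}
\mathcal{C}_k(b,r)\leq a \quad\text{iff}\quad r\leq{}\leftarrow_k^\bullet(a,b).
\end{equation}

\section{Fuzzy linguistic logic programming}

\subsection{Language}

The language is many-sorted and has no function symbols, so a \emph{term} is a variable or a constant. Each sort has countably infinitely many variables and a non-empty, at most countable set of constants. The language contains the symbols of the program and the query, and it may contain further constants.

\emph{Body formulae} are built from atoms by the binary connectives $\wedge$, $\wedge_L$, $\vee$ and by hedges, used as unary connectives. The truth functions of $\wedge$, $\wedge_L$, $\vee$ and $h$ are $\min$, $\mathcal{C}_L$, $\max$ and $h^-$, respectively. A \emph{program} $P$ is a finite set of \emph{rules} $(H\leftarrow_k B.r)$ and \emph{facts} $(H.r)$, where $H$ is an atom, $B$ is a body formula, $k\in\{G,L\}$ and $r\in\overline{X}\setminus\{0\}$.

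A \emph{word} is an expression built from atoms and truth values by the connectives of body formulae and the symbols $\mathcal{C}_k$ and $h^-$. It is \emph{final} if it contains no atom and no hedge connective (the symbols $h^-$ may occur). To treat rules and facts together, we call both \emph{clauses} and write them as $H\Leftarrow E$. Here $E$ is the word $\mathcal{C}_k(B,r)$ for a rule, and the word $r$ for a fact.

Substitutions respect sorts, change finitely many variables, and are composed from left to right. A \emph{valuation} maps every variable to a constant of its sort. Valuations are applied and composed in the same way as substitutions.

\subsection{Declarative semantics}

An \emph{interpretation} $f$ maps the ground atoms of the language to $\overline{X}$. It extends to ground words and implications through the truth functions, and we denote the extension by $\overline{f}$. A final word has the same \emph{value} under all interpretations. For a non-ground formula, $\overline{f}$ is the minimum over its ground instances.

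The interpretation $f$ is a \emph{model} of $P$ if $\overline{f}(H\leftarrow_k B)\geq r$ for each rule $(H\leftarrow_k B.r)$ and $\overline{f}(H)\geq r$ for each fact $(H.r)$. By (\ref{eq:res}), this is equivalent to
\begin{equation}\label{eq:model}
f(H\eta)\geq\overline{f}(E\eta)\quad\text{for all clauses $H\Leftarrow E$ of $P$ and all valuations $\eta$.}
\end{equation}

\begin{definition}[Correct answer]
Let $A$ be an atom, $x$ a truth value and $\theta$ a substitution. The pair $(x;\theta)$ is a \emph{correct answer} for $P$ and the \emph{query} $?A$ if $\overline{f}(A\theta)\geq x$ in all models $f$ of $P$.
\end{definition}

\subsection{Procedural semantics}

A \emph{state} $(W;\vartheta)$ consists of a word and a substitution. We keep the numbering of the admissible rules in \citet{LLT09}; Rule~1 concerns the rules of the program and Rule~4 its facts.

\begin{definition}[Admissible rules]
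A \emph{step} from $(W;\vartheta)$ is one of the following.
\begin{description}
\item[Rules 1 and 4.] Select an occurrence of an atom $D$ in $W$, a variant $H\Leftarrow E$ of a clause of $P$ with variables not used before, and an mgu $\mu$ of $D$ and $H$. Replace the occurrence by $E$, apply $\mu$ to the whole word, and replace $\vartheta$ by $\vartheta\mu$.
\item[Rule 2.] Replace an occurrence of any atom by $0$.
\item[Rule 3.] Replace an occurrence of $hB$, where $B$ is a body formula, by $h^-(B)$.
\item[Rule 5.] If $W$ is final, replace it by its value.
\end{description}
The \emph{unifier} of the step is $\mu$ for Rules 1 and 4. For the other rules it is $id$, and $\vartheta$ is unchanged.
\end{definition}

\begin{definition}[Computed answer]
A \emph{derivation} for $?A$ is a finite, possibly empty, sequence of steps starting at $(A;id)$. It is a \emph{computation} if it ends at a state $(r;\vartheta)$ with $r\in\overline{X}$. In that case, if $\sigma$ is the restriction of $\vartheta$ to the variables of $A$, then $(r;\sigma)$ is a \emph{computed answer} for $P$ and $?A$.
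\end{definition}

\subsection{Soundness of the procedural semantics}

Soundness is not used in the proof of completeness. We include it for Section~\ref{sec:least}.

\begin{theorem}\label{th:sound}
For any program and query, all computed answers are correct.
\end{theorem}
\begin{proof}
Let $f$ be a model, and let a step with unifier $\mu$ lead from the word $W$ to the word $W'$. Then $W'$ is obtained from $W\mu$ by replacing some $H\mu$ with $E\mu$, by replacing an atom with $0$, or by a change that preserves values. By (\ref{eq:model}) and the monotonicity of the truth functions, $\overline{f}(W'\eta)\leq\overline{f}(W\mu\eta)$ for all valuations $\eta$. For a computation with unifiers $\mu_1,\dots,\mu_m$ and answer $(r;\sigma)$, these inequalities combine to give $r\leq f(A\mu_1\cdots\mu_m\eta)=f(A\sigma\eta)$.
\end{proof}

\subsection{A model built from computations}\label{sec:model}

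Call a valuation \emph{rich} if every constant is the image of infinitely many variables of its sort. Any assignment of constants to finitely many variables extends to a rich valuation: divide the remaining variables of each sort into infinite blocks, one for each constant of that sort.

In this subsection we fix a program $P$, a query $?A$ and a rich valuation $\tau$. We also fix a linear order on terms in which the constants come first, the variables of $A$ next, and the other variables last.

\begin{lemma}\label{lem:unif}
Atoms $D$ and $H$ with $D\tau=H\tau$ have an mgu $\mu$ such that:
\begin{itemize}
\item[(a)] $\mu\tau=\tau$;
\item[(b)] $\mu$ replaces variables only by earlier terms that occur in $D$ or $H$.
\end{itemize}
\end{lemma}
\begin{proof}
Take the least equivalence relation on terms that relates corresponding arguments of $D$ and $H$. Its classes are finite. A substitution or valuation $\rho$ satisfies $D\rho=H\rho$ iff it is constant on each class. Since $\tau$ is, no class contains two constants, so each constant is the first element of its class. Sending every term to the first element of its class is therefore a substitution $\mu$. It unifies $D$ and $H$, it satisfies (b), and $\mu\rho=\rho$ whenever $D\rho=H\rho$. Hence $\mu$ is an mgu and (a) holds.
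\end{proof}

A step is \emph{guided} if it uses Rule 2, 3 or 5, or if it uses Rule 1 or 4 with $D\tau=H\tau$ and with the mgu of Lemma~\ref{lem:unif}. By (a), applying the unifier of a guided step to an atom does not change its image under $\tau$.

\begin{definition}[Attained value]\label{def:attain}
A ground atom $C$ \emph{attains} a truth value $r$ if the following holds. Whenever the last word of a derivation (for any query) has an occurrence of an atom $D$ with $D\tau=C$, the derivation can be continued by guided steps that turn this occurrence into a final word of value $r$, and that affect the rest of the word only through their unifiers.
\end{definition}

This definition is not recursive. By Rule 2, every ground atom attains $0$. Since $\overline{X}$ is a finite chain, we may put
\[
f_\tau(C)=\text{the greatest truth value attained by } C .
\]

\begin{lemma}\label{lem:model}
The interpretation $f_\tau$ is a model of $P$.
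\end{lemma}
\begin{proof}
Let $H\Leftarrow E$ be a clause of $P$ and $\eta$ a valuation. By (\ref{eq:model}), it suffices to show that $H\eta$ attains $\overline{f_\tau}(E\eta)$. So take a derivation whose last word has an occurrence of an atom $D$ with $D\tau=H\eta$.

The derivation has used only finitely many variables, and $\tau$ is rich. Hence we can rename the variables $Y$ of the clause to distinct unused variables $Y'$ with $Y'\tau=Y\eta$. The resulting variant $H'\Leftarrow E'$ satisfies $H'\tau=H\eta=D\tau$ and $E'\tau=E\eta$. A guided step with unifier $\mu$ thus replaces the occurrence of $D$ by $E'\mu$, and $E'\mu\tau=E\eta$. Apply Rule 3 to all hedges of this subword, outermost first.

Let $C_1,\dots,C_m$ be the atom occurrences of $E\eta$, where $m=0$ for a fact. The $j$-th atom occurrence of our subword has image $C_j$ under $\tau$, and guided steps performed on the other occurrences do not change this. Since $C_j$ attains $f_\tau(C_j)$, we can turn the occurrences, one after another, into final words with the values $f_\tau(C_1),\dots,f_\tau(C_m)$. The subword is then final and has the value $\overline{f_\tau}(E\eta)$. The rest of the word has been affected only through unifiers.
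\end{proof}

\subsection{Completeness of the procedural semantics}\label{sec:compl}

We say that the language has \emph{spare constants} for $P$ and an atom $A'$ if the variables of $A'$ can be replaced by distinct constants, of the same sorts, that occur in neither $P$ nor $A'$. This is automatic if $A'$ is ground, or if each sort has infinitely many constants.

\begin{theorem}[Completeness]\label{th:compl}
Let $(x;\theta)$ be a correct answer for a program $P$ and a query $?A$, and suppose that the language has spare constants for $P$ and $A\theta$. Then $P$ and $?A$ have a computed answer $(r;\sigma)$ such that $r\geq x$ and $\theta=\sigma\gamma$ for some substitution $\gamma$. In fact, one can take $\gamma=\theta$.
\end{theorem}
\begin{proof}
Let $\kappa$ replace the variables of $A\theta$ by distinct spare constants, and let $\tau$ be a rich valuation that agrees with $\theta\kappa$ on the variables of $A$. Put $r=f_\tau(A\tau)$. Since $A\tau$ is a ground instance of $A\theta$ and $f_\tau$ is a model, $r\geq x$. Since $A\tau$ attains $r$, guided steps lead from $(A;id)$ to a final word of value $r$. Rule 5 then gives a computed answer $(r;\sigma)$.

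It remains to check that $Y\sigma\theta=Y\theta$ for every variable $Y$. This is trivial if $Y$ does not occur in $A$, so suppose that it does. By Lemma~\ref{lem:unif}(b), $Y\sigma$ is a variable of $A$ or a constant occurring in $P$ or $A$. On such terms $\tau$ agrees with $\theta\kappa$, so Lemma~\ref{lem:unif}(a) gives
\[
Y\sigma\theta\kappa=Y\sigma\tau=Y\tau=Y\theta\kappa .
\]
Each of $Y\sigma\theta$ and $Y\theta$ is a term of $A\theta$ or a constant of $P$, and $\kappa$ is injective on these terms. Hence $Y\sigma\theta=Y\theta$.
\end{proof}

If correctness is understood with respect to all extensions of the language by constants, the hypothesis can be dropped, since spare constants may then be added. If the language is restricted to the symbols of $P$, the theorem still applies to $(x;\theta\rho)$ for every substitution $\rho$ that makes $A\theta\rho$ ground. In particular, it covers all ground queries in that language.

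\subsection{An example}

\begin{example}
Write $T$, $V$, $M$ and $Pr$ for \emph{True}, \emph{Very}, \emph{More} and \emph{Probably}. In the truth domain of \citet[Table 1]{LLT09} we have $PrT<T<MT<VT$ and $V^-(MT)=PrT$. Consider the program
\begin{gather*}
(good(Y)\leftarrow_G\wedge(V\,keen(Y),\,at(Y,Z)).\,VT)\\
(keen(Y).\,MT)\qquad (at(Y,uni).\,T)
\end{gather*}
and the correct answer $(PrT;id)$ for the query $?good(S)$. Let $c$ be a spare constant, and let $\tau$ be rich with $S\tau=c$. Choose variables $Y_1,Y_2,Y_3$ with image $c$ and a variable $Z_1$ with image $uni$. Guided steps give the following words, shown with the unifiers that produce them:
\[
\begin{array}{ll}
good(S) & \\
\mathcal{C}_G(\wedge(V\,keen(S),\,at(S,Z_1)),VT) & \{Y_1/S\}\\
\mathcal{C}_G(\wedge(V^-(keen(S)),\,at(S,Z_1)),VT) & id\\
\mathcal{C}_G(\wedge(V^-(MT),\,at(S,Z_1)),VT) & \{Y_2/S\}\\
\mathcal{C}_G(\wedge(V^-(MT),\,T),VT) & \{Y_3/S,\ Z_1/uni\}\\
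PrT & id
\end{array}
\]
The computed answer is $(PrT;id)$. The constant $c$ directs the choice of variables but never appears in the computation.
\end{example}

\section{Applications}

\subsection{The least Herbrand model}\label{sec:least}

The least model, which is the starting point of the fixpoint proof, is here a by-product.

\begin{corollary}
For every rich valuation $\tau$, the interpretation $f_\tau$ is the least model of $P$. For each ground atom $C$, the greatest truth value computed for $?C$ is $f_\tau(C)$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:model}, $f_\tau$ is a model. Definition~\ref{def:attain}, applied to the state $(C;id)$ and followed by Rule 5, shows that $(f_\tau(C);id)$ is a computed answer for $?C$. By Theorem~\ref{th:sound}, every model has a value of at least $f_\tau(C)$ at $C$, and no value computed for $?C$ exceeds $f_\tau(C)$.
\end{proof}

\subsection{Programs with function symbols}

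The proof did not use the finiteness of the Herbrand base. It therefore extends to function symbols, with the usual form of the conclusion. We need the unification theorem in the following form \citep[Chapter 2]{Apt97}: unifiable atoms have an mgu $\mu$ that involves only their own symbols and satisfies $\mu\rho=\rho$ for each of their unifiers $\rho$.

\begin{theorem}
Allow countably many function symbols in the language, keeping the truth domain a finite chain. Let $(x;\theta)$ be a correct answer for $P$ and $?A$, and suppose that there are spare constants for $P$ and $A\theta$. Then there are a computed answer $(r;\sigma)$ and a substitution $\gamma$ with $r\geq x$ and $A\theta=A\sigma\gamma$.
\end{theorem}
\begin{proof}
Let valuations map variables to ground terms, and call a valuation rich if it takes each ground term as a value infinitely often. In guided steps, use the mgu $\mu$ from the unification theorem. Taking for $\rho$ the restriction of $\tau$ to the variables of the two atoms, we obtain $\mu\tau=\tau$. This is the only property of $\mu$ used in Lemma~\ref{lem:model}. The first paragraph of the proof of Theorem~\ref{th:compl} now gives a computed answer $(r;\sigma)$ with $r\geq x$ and $A\sigma\tau=A\tau=A\theta\kappa$.

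In this equation, replace each constant introduced by $\kappa$ with the variable that it stands for. The right-hand side becomes $A\theta$. These constants occur in neither $P$ nor $A$, hence not in $A\sigma$, so the left-hand side becomes an instance $A\sigma\gamma$ of $A\sigma$.
\end{proof}

\section{Conclusions and future work}

We have derived the completeness of fuzzy linguistic logic programming, given spare constants, from two short lemmas. The first says that unifiers can be chosen so as to preserve a fixed valuation. The second says that the values attained under a rich valuation form a model. Neither uses any property of hedge algebras, or even the monotonicity of the truth functions, which is needed only for soundness.

We did use that the truth domain is a finite chain, in order to choose a greatest attained value. Adapting the construction to infinite or partially ordered domains, where that value may not exist, is a natural next step.

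\end{document}
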